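# Hybrid PRM Sampling with Path Credits: Nearly Tight Competitive Ratios for Bounded-Hop Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**— A hybrid probabilistic roadmap (PRM) planner must divide its time among $K$ samplers without knowing which are useful. Equal shares may take $K$ times as long as the best division. We determine how much of this factor adaptivity can remove, when the goal is to answer a large fraction of queries by paths with at most $h\ge2$ new milestones and sampling time follows a Poisson model. Suppose that no single milestone raises this fraction by more than $1/N$. A simple rule, which gives extra time to the samplers that contribute to solution paths, comes within any fixed additive error of every strategy, even one that knows the environment, with a time overhead of $O(K/\min\{K,N\}^{1/h})$. A lower bound for a point robot in 3-D shows that this is optimal up to a constant for $N\le K$, and up to $O((\ln N)^{1/4})$ for all $N$. A second, computationally expensive strategy matches the lower bound up to a constant once $N$ exceeds a sufficiently large multiple of $K^8$. It rests on a general fact: under fixed sampling weights, the time to find a path with at most $h$ milestones is a mixture of Weibull distributions of shape $h$.

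**Index Terms**— motion planning, probabilistic roadmap planners, randomized algorithms, competitive analysis.

## I. INTRODUCTION

Probabilistic roadmap (PRM) planners [2] answer motion planning queries by searching a graph of randomly sampled configurations, called milestones. Their speed depends on the sampler. Specialized samplers [3], [4] help in narrow passages, but the best sampler and parameter values vary with the environment.

Hsu, Sánchez-Ante, and Sun [1] proposed to run several samplers and shift effort among them with a cost-sensitive bandit algorithm. They proved that the result is competitive against the best single sampler. That guarantee concerns a surrogate reward, and it assumes that a new milestone does not significantly change later rewards. They closed by asking whether their strategy, or a modification, can compete with every fixed-weight combination of samplers.

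Behind this question is a more basic one: how much longer must a planner run because it does not know which samplers to use? The interaction among milestones cannot be ignored here. A passage may need several milestones, possibly from different samplers, and none of them helps until all are present. Giving each of $K$ samplers an equal share of time costs at most a factor $K$. To our knowledge, no better bound was known.

We answer the question for roadmaps judged by the fraction of queries that they answer with at most $h\ge2$ new milestones per path, in the Poisson time model of Section III. The answer depends on the largest increase, $1/N$, that one milestone can cause in this fraction. For a fixed additive error $\varepsilon\le1/10$, Table I gives the optimal ratio of running times against a strategy that knows the environment. The lower bounds already hold against the best single sampler.

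**TABLE I.** The optimal competitive ratio. The threshold $C$ depends on $h$ and $\varepsilon$.

| Range of $N$ | Ratio |
|---|---|
| $N\le K$ | $\Theta(K/N^{1/h})$ |
| $K<N<CK^8$ | $K^{1-1/h}$, up to a factor $O((\ln N)^{1/4})$ |
| $N\ge CK^8$ | $\Theta\big(\max\{1,\,K/(\ln N)^{1/h}\}^{1-1/h}\big)$ |

For example, if $h=2$ and $N\ge K$, the overhead falls from $K$ to $O(\sqrt K)$. Fixed weights need an overhead of $K/2$ for every $N$. By the last row, a ratio bounded independently of $K$ requires $N$ to be exponential in $K^h$.

The upper bounds in the first two rows come from a very simple sampler. It gives every component sampler one quantum of time and then poses a few random queries. Whenever a path is found, each sampler that supplied one of its milestones receives another quantum. The main theorem on this sampler needs no bound on the effect of a milestone. In any environment, it nearly matches what the competing roadmap achieves after a few of that roadmap's milestones are deleted.

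Section II reviews related work, and Section III sets up the model. Section IV presents the sampler, and Section V analyzes it, with an application to paths of unbounded length. Section VI proves the lower bound. Section VII treats large $N$, and Section VIII lists open questions.

## II. RELATED WORK

Samplers have been combined by assigning them to regions [6] and by bandit algorithms [1], [5], [9]. Sampling distributions have also been learned from earlier planning runs and their solution paths [7], [8], so favoring whatever lies on a solution path is not a new idea. These works do not bound the running time relative to the best combination of samplers.

If one sample suffices to serve a query, the objective has diminishing returns. This is the setting of online submodular maximization [10] and of discovery with probabilistic experts [11]. For $h\ge2$, returns can increase. Our analysis charges failures to a bounded amount of progress in favor of the competitor. In this it resembles Clarkson's reweighting argument [13] and the learn-or-cover method of Gupta, Kehne, and Levin [12].

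The closest bounds that we know concern improving bandits. Blum and Ravichandran [14] obtain the ratio $\tilde\Theta(\sqrt K)$, and Blum et al. [15] obtain $K^{b/(b+1)}$ for rewards with growth exponent $b\le1$. There, each arm has its own deterministic reward curve, rewards add across arms, and the ratio measures lost reward. Here, samples are random, different samplers can complement or replace one another, and the ratio measures time. Our lower bound borrows their device of decoys that imitate a good arm and then saturate.

The logarithm in Table I is related to the prediction of unseen species, where a sample can be extrapolated by a logarithmic factor [16], [17]. We use two tools from that literature: matching moments, and complex-analytic interpolation [18]. We match moments on the perfect squares, as in Špalek's dual polynomial [19]. Monotone properties with small certificates are studied in [20]. We have not found the Weibull representation of Section VII in earlier work.

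## III. OVERVIEW OF THE PLANNING MODEL

### A. Roadmap quality

Two configurations are joined by an edge if a fixed local planner connects them. We allow a fixed *base roadmap*, possibly empty, which might cover the open parts of the free space. Queries are drawn from a distribution $\nu$.

Fix an integer $h\ge2$. A *certificate* for a query is a set of at most $h$ new milestones that, together with the base roadmap, connects its start to its goal. A set $V$ of milestones *answers* the query if it contains a certificate. The *quality* of $V$ is

$$Q(V)=\Pr_{q\sim\nu}(V\text{ answers }q).$$

Our upper bounds use only that each query has a fixed measurable family of certificates of size at most $h$. They therefore hold in any dimension, and also when paths must meet a cost bound.

For an integer $N\ge3$, an environment is *$N$-granular* if $Q(V\cup\{x\})-Q(V)\le1/N$ for all $V$ and $x$. This is the analogue of bounded rewards in a bandit problem.

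### B. Samplers and strategies

There are $K\ge2$ component samplers $S_1,\dots,S_K$. While $S_i$ runs, it produces independent milestones from a distribution $\mu_i$ at the times of a Poisson process of rate $1/c_i$. As in [1], $c_i$ is the average cost of obtaining and inserting a milestone. We call the sequence of milestones and arrival times the *tape* of $S_i$. The tapes are independent. Each milestone carries the index of its sampler and an independent uniform tag in $[0,1]$, so all milestones are distinct.

A *strategy* decides, possibly at random, which sampler to run next and when to interrupt it. It knows $\nu$ and the base roadmap. It sees the milestones drawn so far, and the edges among these, the base roadmap, and the query endpoints. Its *time* is the total running time of the samplers. Other computation is not charged. A *fixed-weight* strategy divides the time in advance.

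### C. Competitive ratio

A *reference strategy* $S^*$ may also know the entire environment, though not the future of the tapes. It has time at most $B$ and produces a milestone set $G^*$. Every fixed-weight combination is a reference strategy.

Let $\rho^*=\rho^*(K,N,h,\varepsilon)$ be the infimum of all $\rho$ for which some strategy, given $B$, uses time at most $\rho B$ and produces a set $G$ with

$$\mathbb E\,Q(G)\ge\mathbb E\,Q(G^*)-\varepsilon \tag{1}$$

for every $N$-granular environment, every choice of samplers, and every reference strategy. Running each sampler for time $B$ shows that $\rho^*\le K$.

## IV. HYBRID SAMPLING WITH PATH CREDITS

Our sampler $S_{\rm path}$ is given in Algorithm 1.

---

**Algorithm 1** The path-credit sampler, with time budget $T$.

1. Set $\tau=T/(3K)$ and $m=\lceil K/h\rceil$.
2. Run each of $S_1,\dots,S_K$ for time $\tau$.
3. **for** $j=1,\dots,m$ **do**
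4. &emsp;Draw a fresh query $q_j$ from $\nu$.
5. &emsp;Let $P_j$ be the first certificate for $q_j$ among the current milestones, or $P_j=\emptyset$ if there is none.
6. &emsp;Run each sampler that supplied a milestone of $P_j$ for a further time $\tau$.
7. Return the set $G$ of all milestones drawn.

---

### A. Crediting the component samplers

In line 5, "first" refers to any order fixed in advance by the query and by the configurations and tags in the certificates. For example, we may take the shortest admissible path and break ties by the tags. The order must not depend on arrival times.

Every contributor to the path is credited, not only the one that completed it. Credit is paid in time, so the costs $c_i$ need not be estimated. The algorithm needs no knowledge of $B$, $N$, or $\varepsilon$.

### B. Cost and performance

The time used is at most $(K+m\min\{h,K\})\tau\le T$. In addition, the algorithm performs $\lceil K/h\rceil$ path searches. Section V shows that it satisfies (1) in every $N$-granular environment as soon as

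$$T\ge\frac{17\,KB}{(\varepsilon\min\{K,N\})^{1/h}}. \tag{2}$$

## V. ANALYSIS

We couple $S_{\rm path}$ with a reference strategy so that they receive the same milestones in independent random orders. We first bound the credit earned by the reference's milestones. We then show that each fresh chance of finding one of the reference's paths contributes to this credit in expectation. Hence there are few such chances, and they involve few milestones.

Choose the unit of time so that $B=1$, and put $D=4h\tau^{-h}$.

### A. The coupling

Let $X_i$ be a Poisson process of tagged milestones with intensity $\mu_i/c_i$, and let $X=\bigcup_iX_i$. Give each $x\in X$ two independent uniform time stamps $\theta_x,\phi_x\in[0,1]$. On the tapes of $S^*$, milestone $x$ arrives at time $\phi_x$. On the tapes of $S_{\rm path}$, it arrives at time $\theta_x$. After time 1, the latter tapes continue independently, up to time $(m+1)\tau$, with a finite set $X'$ of further milestones. Both strategies see tapes with the correct distribution.

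Let $u_j(x)$ be the time for which $S_{\rm path}$ has run the sampler of $x$ when $q_j$ is posed. Define the *weighted credit* of the reference by

$$W=\sum_{j=1}^m\ \sum_{x\in P_j\cap G^*}u_j(x)^{-h}.$$

### B. Bounding the weighted credit

Condition on $\mathcal H=(X,\theta,X',q_1,\dots,q_m)$, where $X'$ includes its arrival times. This fixes the whole run of $S_{\rm path}$, and hence the numbers

$$a(x)=\sum_{j:\,x\in P_j}u_j(x)^{-h}.$$

When $S_i$ contributes to a path for the $k$th time, it has run for exactly $k\tau$ and supplies at most $h$ milestones. Since $h\ge2$,

$$\sum_{x\in X_i}a(x)\le h\sum_{k\ge1}(k\tau)^{-h}\le2h\tau^{-h}. \tag{3}$$

Let $t_i$ be the time that $S^*$ gives to $S_i$. We claim that for $x\in X_i$,

$$\Pr(x\in G^*\mid\mathcal H)\le2\,\mathbb E[t_i\mid\mathcal H]. \tag{4}$$

To see this, condition also on the random choices of $S^*$ and on all stamps $\phi_y$ with $y\ne x$. Let $s\le1$ be the time that $S^*$ would give to $S_i$ if $x$ were deleted from the tape. The runs with and without $x$ agree until $S_i$ has run for time $\phi_x$. Thus $x\in G^*$ with probability $s$, while $t_i\ge\min\{\phi_x,s\}$, whose mean is $s-s^2/2\ge s/2$. This proves (4).

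Now $W=\sum_{x\in G^*}a(x)$ and $\sum_it_i\le1$. So (3) and (4) give

$$\mathbb E\,W\le D. \tag{5}$$

### C. Exposing the reference's milestones

We now condition differently. Fix $X$, $X'$, the stamps $\phi$, the random choices of $S^*$, and hence $G^*$. Fix also $\theta_x$ for all $x\notin G^*$. The stamps $\theta_x$ with $x\in G^*$ are still independent and uniform. We simulate $S_{\rm path}$ and expose these stamps only when needed. Let $R\subseteq G^*$ be the set of milestones exposed so far, initially empty.

When $q_j$ is posed, $P_1,\dots,P_{j-1}$ are known, and so is $u_j$. Call $x$ *doubtful* if $x\in G^*\setminus R$ and $u_j(x)<1$. For any other milestone we know whether it is present in the current roadmap. In particular, a milestone of $G^*\setminus R$ with $u_j(x)\ge1$ is present.

Scan the certificates for $q_j$ contained in $X\cup X'$, in the order of line 5, and treat each as follows.

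- If it has a milestone known to be absent, skip it.
- Otherwise, if it has no doubtful milestone, it is $P_j$. Stop.
- Otherwise, perform a *trial*: expose the stamps of its doubtful milestones and add them to $R$. If all are present, the trial *succeeds* and the certificate is $P_j$. Stop in that case, and continue otherwise.

If the scan is exhausted, $P_j=\emptyset$. This procedure computes $P_j$ correctly. Each decision depends only on information already exposed, so the unexposed stamps remain independent and uniform.

In a trial, let $\sigma$ be the least value of $u_j(x)$ among the doubtful milestones. There are at most $h$ of them, so the trial succeeds with conditional probability at least $\sigma^h$. Give the trial a score of $\sigma^{-h}$ if it succeeds and 0 if it fails. Its conditional expected score is then at least 1.

Each query has at most one successful trial, whose score is one of the terms of $W$ for that query. The total score is therefore at most $W$. Let $n_j$ be the number of trials for $q_j$. There are at most $|G^*|$ trials in all. Summing the conditional expectations and using (5), we get

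$$\mathbb E\sum_jn_j\le D,\qquad\mathbb E|R|\le hD, \tag{6}$$

where $R$ now denotes the final exposed set.

Let $R_j$ and $G_j$ be the exposed set and the milestone set of $S_{\rm path}$ just before $q_j$ is drawn. Suppose that $G^*\setminus R_j$ contains a certificate for $q_j$ and that $n_j=0$. No milestone of this certificate is known to be absent, so the scan cannot skip it. The scan must then stop without a trial, and $G_j$ answers $q_j$. Thus

$$\mathbf 1[G^*\setminus R_j\text{ answers }q_j]\le\mathbf 1[G_j\text{ answers }q_j]+n_j.$$

The query $q_j$ is independent of $(G^*,R_j,G_j)$. Since $R_j\subseteq R$ and $G_j\subseteq G$,

$$\mathbb E\,Q(G^*\setminus R)\le\mathbb E\,Q(G^*\setminus R_j)\le\mathbb E\,Q(G)+\mathbb E\,n_j.$$

Averaging over $j$ and using (6) gives our main result.

**Theorem 1:** *Let $h\ge2$. Consider any environment and any reference strategy with time $B$, and put $D=4h(B/\tau)^h$. The runs of Algorithm 1 and of the reference can be coupled, together with a random set $R\subseteq G^*$, so that*

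$$\mathbb E|R|\le hD\qquad\text{and}\qquad\mathbb E\,Q(G)\ge\mathbb E\,Q(G^*\setminus R)-D/m.$$

The bound on $R$ does not depend on the number of milestones, the number of possible queries, or the geometry.

### D. The competitive ratio

For any real $N>0$, condition (2) implies

$$\frac Dm+\frac{hD}N\le\frac{8h^2(B/\tau)^h}{\min\{K,N\}}\le\varepsilon, \tag{7}$$

because $m\ge K/h$ and $8h^2\le(17/3)^h$ for $h\ge2$.

In an $N$-granular environment, $Q(G^*\setminus R)\ge Q(G^*)-|R|/N$. In an arbitrary environment, let

$$Q_N(V)=\min_{|R|\le N}Q(V\setminus R)$$

be the quality that survives any $N$ deletions. Then $Q(G^*\setminus R)\ge Q_N(G^*)-|R|/N$, since the right side is negative when $|R|>N$. Theorem 1 and (7) now give the following.

**Corollary 1:** *Suppose that $T$ satisfies (2). In every environment and for every reference strategy with time $B$, Algorithm 1 achieves $\mathbb E\,Q(G)\ge\mathbb E\,Q_N(G^*)-\varepsilon$. In every $N$-granular environment it achieves (1). Hence*

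$$\rho^*\le\frac{17K}{(\varepsilon\min\{K,N\})^{1/h}}.$$

### E. Paths through many passages

Theorem 1 also applies to global connectivity, where only the individual passages are short. Suppose that the base roadmap has $n$ components, called *rooms*. A *passage* is a chain of at most $h$ new milestones joining two rooms. Assume that some reference strategy with time $B$ obtains, with probability at least $1/2$, a spanning tree of passages on the rooms in which each milestone is used at most $\Delta$ times.

Fix $r\ge1$. We run Algorithm 1 repeatedly with fresh milestones. Before a run, group the rooms into the classes joined by the passages found so far, and suppose that there are $c>r$ classes. Let a query be a uniformly random class, and let its certificates be the passages leaving that class.

If the reference obtains its tree, it answers every such query. Deleting one milestone destroys at most $\Delta$ tree passages, each serving at most two classes. Therefore

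$$\mathbb E\,Q(G^*\setminus R)\ge\tfrac12-2\Delta\,\mathbb E|R|/r.$$

Apply (7) with $N=r/(2\Delta)$ and $\varepsilon=1/4$. A budget of $50KB/\min\{K,r/\Delta\}^{1/h}$ satisfies (2), and Theorem 1 gives $\mathbb E\,Q(G)\ge1/4$. The run reduces the number of classes by at least $cQ(G)/2$. So the expectation of $c\,\mathbf 1[c>r]$ shrinks by a factor $7/8$ in each run, and Markov's inequality yields:

**Corollary 2:** *Under the spanning-tree assumption above, let $r\ge1$ and $0<\varepsilon<1$. After $\lceil8\ln(n/\varepsilon)\rceil$ runs of Algorithm 1, each with time $50KB/\min\{K,r/\Delta\}^{1/h}$, the rooms lie in at most $r$ components of the roadmap with probability at least $1-\varepsilon$.*

## VI. A LOWER BOUND

We hide one good sampler among $K-1$ decoys. Two things must be concealed: whether an unfinished path leads anywhere, and whether a sampler that finds a few paths will go on to find many. Throughout, $B=1$ and $\varepsilon\le1/10$. Put

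$$\Gamma=\max\{1,\ K/(\ln N)^{1/h}\},$$

so that $1\le\Gamma\le K$.

### A. The environments

The base roadmap is empty, and there are $N$ equally likely queries $(s_q,g_q)$. For every query $q$ and sampler $i$, we build $M$ *ladders*. A ladder has $h$ levels, each with two cells labeled 0 and 1. Consecutive levels are joined by two corridors, which are either parallel or crossed. We record this choice as a *junction bit*. Further corridors join $s_q$ to cell 0 of the first level, and $g_q$ to cell 0 of the last level.

A ladder is *open* if it has an even number of crossings. A set of milestones connects $s_q$ to $g_q$ exactly when it occupies all $h$ cells along the connecting strand of an open ladder for $q$. Each cell serves one query, so the environment is $N$-granular.

To realize this for a point robot in $\mathbb R^3$, place the query endpoints and cell centers at distinct points of the curve $(t,t^2,t^3)$. No four are coplanar, so segments between them meet only at common endpoints. Let the cells be balls of a small radius, and let the free space be the union of the neighborhoods, of the same radius, of the corridor segments. If the radius is small enough, points of distinct cells, or query endpoints, see each other exactly when a corridor joins them. The positions do not depend on the junction bits.

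Sampler $S_i$ produces uniform points in each cell of its own ladders at rate $a/2$. Here $a=(A/M)^{1/h}$, where $A$ is chosen below and $M$ is large.

The junction bits are random. For each pair $(q,i)$, independently, draw a number $p_{q,i}\in[0,1]$. Make each ladder of this pair open independently with probability $p_{q,i}$, and choose its bits uniformly subject to the parity. In the *null* model, every $p_{q,i}$ has law $\pi_0$. In the *planted* model, a uniformly random sampler $i^*$ has law $\pi_1$ instead.

Put $Y_{q,i}=p_{q,i}A/2^h$. Given $p=p_{q,i}$, the probability that $S_i$ answers $q$ within time $t$ is

$$1-\big(1-p(1-e^{-at/2})^h\big)^M\le\min\{1,Y_{q,i}t^h\}. \tag{8}$$

The left side tends to $1-\exp(-Y_{q,i}t^h)$ as $M\to\infty$. We will choose $\pi_1$ with finite support and with $Y_{q,i^*}\ge1$ always. For large $M$, running $S_{i^*}$ alone then gives expected quality at least $0.6$. A strategy satisfying (1) must therefore have expected quality at least $0.5$ in the planted model.

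### B. Comparing the two models

Call a ladder *complete* once each of its levels has a milestone. A junction bit is observed only when both adjacent levels have milestones, so at least one bit is hidden until the ladder is complete. Any $h-2$ of the bits are uniform and independent of the parity.

Suppose that $\pi_0$ and $\pi_1$ have the same moments of orders $1,\dots,d$. Use the same tapes in both models. The tapes determine the order in which ladders become complete. For each pair $(q,i^*)$, the parities of the first $d$ complete ladders have the same joint law in both models, since this law involves only the first $d$ moments. We can thus couple the models so that all observations agree until some pair $(q,i^*)$ has $d+1$ complete ladders.

A given ladder is complete by time $t$ with probability at most $(at)^h$. In the null model, a strategy with time $\rho$ gives $S_{i^*}$ more than time $t$ with probability at most $\rho/(Kt)$, because $i^*$ is independent of its run. The quality $Q(G)$ is determined by the observations. Hence, for every $t>0$,

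$$\mathbb E_{\rm planted}Q(G)\le\mathbb E_{\rm null}Q(G)+\frac\rho{Kt}+N\frac{(At^h)^{d+1}}{(d+1)!}. \tag{9}$$

### C. Useless decoys

Let $\pi_0$ and $\pi_1$ be the point masses at 0 and 1. Take $d=0$, $A=2^h$, and $t=(10N)^{-1/h}/2$. The null quality is zero, so (9) gives $0.5\le7\rho N^{1/h}/K+0.1$. Thus

$$\rho\ge\frac K{18N^{1/h}}. \tag{10}$$

In this model, (8) also bounds the expected quality of a fixed-weight strategy by the mean time given to $S_{i^*}$, which is at most $\rho/K$. Such a strategy needs $\rho\ge K/2$.

### D. Decoys that saturate

If $N<20K$, then (10) already gives $\rho\ge\Gamma^{1-1/h}/110$. Assume now that $N\ge20K$. Set

$$\beta=1/\Gamma,\qquad d=\lceil\ln(10N)\rceil\le2.2\ln N,\qquad A=2^hd^2/\beta.$$

Let $L_k$ be the value at $\beta$ of the $k$th Lagrange basis polynomial for the nodes $0^2,1^2,\dots,d^2$. Then $L_0\ge0$, and for $k\ge1$,

$$|L_k|=\frac\beta{k^2}\prod_{\substack{1\le j\le d\\ j\ne k}}\frac{j^2-\beta}{|j^2-k^2|}\le\frac\beta{k^2}\cdot\frac{2(d!)^2}{(d-k)!\,(d+k)!}\le\frac{2\beta}{k^2}.$$

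Write $L_k^+$ and $L_k^-$ for the positive and negative parts of $L_k$, and $\delta_x$ for a unit mass at $x$. Interpolation is exact for polynomials of degree at most $d$, so the measures

$$\sum_kL_k^+\delta_{k^2}\qquad\text{and}\qquad\delta_\beta+\sum_kL_k^-\delta_{k^2}$$

have equal moments of orders $0,\dots,d$. Their common mass is at least 1. Normalize them, and let $\pi_0$ and $\pi_1$, respectively, be the laws of $x/d^2$ when $x$ is drawn from them. Then $Y=x/\beta$, which is at least 1 under $\pi_1$, as required.

By (8), a decoy answers a given query within time $t$ with probability at most

$$2\beta\sum_{k\ge1}\min\{k^{-2},t^h/\beta\}\le4\beta\min\{1,(t^h/\beta)^{1/2}\}\le\kappa t,\qquad\kappa=4\beta^{1-1/h}.$$

The first inequality uses $\sum_k k^{-2}\le2$ and $\int_0^\infty\min\{x^{-2},z\}\,dx=2\sqrt z$. The second uses $h\ge2$.

We must allow for an adaptive choice of $t$. Let $Z_i(t)$ count the queries answered by $S_i$ within time $t$ in the null model. Different queries are independent, so

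$$\Pr\big(Z_i(k/(6N\kappa))\ge k\big)\le\binom Nk\Big(\frac k{6N}\Big)^k\le2^{-k}.$$

If $Z_i(t)=k>6N\kappa t$ for some $t$, then the event on the left occurs. Hence

$$\mathbb E\sup_t\,(Z_i(t)-6N\kappa t)\le\sum_kk2^{-k}=2.$$

Every certificate uses a single sampler. Summing over the samplers gives

$$\mathbb E_{\rm null}Q(G)\le6\kappa\rho+2K/N\le24\rho\beta^{1-1/h}+0.1. \tag{11}$$

If $\Gamma=1$, then $\pi_0=\pi_1$, and (11) also bounds the planted quality. Otherwise $\beta=(\ln N)^{1/h}/K$, and we choose $t$ in (9) so that $At^h=d/e^2$. The last term of (9) is then at most $Ne^{-d}\le0.1$. Also $t\ge(\beta/d)^{1/h}/6$, so

$$\rho/(Kt)\le9\rho\beta^{1-1/h}.$$

In either case $0.5\le33\rho\beta^{1-1/h}+0.2$. We have proved the following.

**Theorem 2:** *For $K,h\ge2$, $N\ge3$, and $\varepsilon\le1/10$,*

$$\rho^*\ge\max\Big\{\frac K{18N^{1/h}},\ \frac{\Gamma^{1-1/h}}{110}\Big\}.$$

*This holds for a point robot in $\mathbb R^3$, against references that run a single sampler. Fixed-weight strategies need a ratio of at least $K/2$.*

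For fixed $\varepsilon$, Corollary 1 is thus optimal up to a constant when $N\le K$. In general it is within a factor $O((\ln N)^{(h-1)/h^2})$ of optimal, which is $O((\ln N)^{1/4})$.

## VII. FINE-GRAINED ENVIRONMENTS

The logarithm in Theorem 2 is not an artifact. When $N$ is large, a short pilot run predicts what a longer run would achieve. We first determine the form of a roadmap's learning curve, and then use it to extrapolate.

### A. The time to answer a query

A smooth function $\varphi$ is *completely monotone* on an interval if $(-1)^k\varphi^{(k)}\ge0$ there for all $k\ge0$. Sums and products of such functions are completely monotone.

Let $\mathcal A$ be a family of subsets, each of size at most $h$, of a finite set $V$. Let $r_{\mathcal A}(p)$ be the probability that a random subset, containing each element independently with probability $p$, contains no member of $\mathcal A$. We claim that $\varphi(z)=r_{\mathcal A}(z^{1/h})$ is completely monotone on $(0,1)$.

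We use induction on $|V|$. If $V$ is empty or $\emptyset\in\mathcal A$, the function is constant. Otherwise, differentiating one coordinate at a time shows that $-r_{\mathcal A}'(p)$ is the sum over $x\in V$ of the probability that $x$ is *pivotal*. This means that the random subset $U\subseteq V\setminus\{x\}$ contains no member of $\mathcal A$, but $U\cup\{x\}$ does.

Order $\mathcal A$, and split this event according to the first member $J$ contained in $U\cup\{x\}$. Necessarily $x\in J$. The part belonging to $J$ occurs exactly when $J\setminus\{x\}\subseteq U$ and $U\setminus J$ contains no member of

$$\mathcal A_{x,J}=\{J'\setminus J:\ J'\in\mathcal A,\text{ and }x\notin J'\text{ or }J'\text{ precedes }J\}.$$

These two conditions are independent. Consequently,

$$-\varphi'(z)=\frac1h\sum_{J\in\mathcal A}\sum_{x\in J}z^{|J|/h-1}\,r_{\mathcal A_{x,J}}(z^{1/h}).$$

Each power of $z$ has a nonpositive exponent and is completely monotone. Each $\mathcal A_{x,J}$ consists of subsets of size at most $h$ of the smaller set $V\setminus J$. So $-\varphi'$ is completely monotone by induction. Since $\varphi\ge0$, the claim follows.

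Now run the samplers with fixed weights, and let $H(t)$ be the probability that a given query is unanswered at time $t$. For $t<t_0$, the milestones at time $t$ are obtained from those at time $t_0$ by keeping each with probability $t/t_0$. Thus $H(z^{1/h})$ is an average of completely monotone functions on $(0,t_0^h)$, for every $t_0$. Its finite differences of all orders therefore alternate in sign on $(0,\infty)$.

By Bernstein's theorem [21], a nonnegative continuous function with this property is the Laplace transform of a positive measure on $[0,\infty)$. If the query is not answered initially, then $H(0+)=1$ and the measure has mass 1. This gives:

**Theorem 3:** *Consider a query whose certificates are nonempty and have size at most $h$, and run the samplers with fixed weights. There is a random variable $Y\ge0$ such that, for all $t\ge0$,*

$$\Pr(\text{the query is unanswered at time }t)=\mathbb E\,e^{-Yt^h}.$$

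No assumption on the geometry is needed. On the time scale $t^h$, finding a path has the same law as observing a species of random abundance $Y$.

### B. Concentration and extrapolation

Let $\Pi_u$ be the milestones obtained by running each $S_i$ for a fixed time $u_i$, and put $f(u)=\mathbb E\,Q(\Pi_u)$. Let $\mathcal B$ be the class of functions

$$g(z)=\int(1-e^{-yz})\,d\mu(y),$$

where $\mu$ is a measure of mass at most 1 on $[0,\infty)$. These functions are continuous, nondecreasing, and concave, and they vanish at 0. Conditioning on the query and on $\Pi_u$ leaves certificates of size at most $h$. So Theorem 3 shows that

$$z\mapsto f(u+z^{1/h}v)-f(u)\quad\text{belongs to }\mathcal B \tag{12}$$

for all $u,v\ge0$.

Next, assume $N$-granularity. We use Wu's inequality [22], rewritten with the Mecke formula [23]. For a bounded functional $\Phi$ of a Poisson process $\Pi$, it states that

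$$\mathbb E[\Phi e^\Phi]-\mathbb E[e^\Phi]\ln\mathbb E[e^\Phi]\le\mathbb E\Big[e^{\Phi(\Pi)}\sum_{x\in\Pi}\psi\big(\Phi(\Pi\setminus\{x\})-\Phi(\Pi)\big)\Big],$$

where $\psi(y)=e^y-y-1$. Note that $\psi(y)\le y^2$ for $|y|\le1$.

The differences $Q(\Pi)-Q(\Pi\setminus\{x\})$ lie in $[0,1/N]$. They sum to at most $h$, since at most $h$ milestones are indispensable to any query. For $\Phi=\lambda Q$ with $|\lambda|\le N$, the right side is thus at most $(\lambda^2h/N)\,\mathbb E\,e^{\lambda Q}$. Equivalently, the derivative of $\lambda^{-1}\ln\mathbb E\,e^{\lambda Q}$ is at most $h/N$. Integrating from 0 gives $\ln\mathbb E\,e^{\lambda(Q-\mathbb EQ)}\le\lambda^2h/N$. By Markov's inequality, for $0<\zeta\le1$,

$$\Pr\big(|Q(\Pi_u)-f(u)|>\zeta\big)\le2e^{-N\zeta^2/(4h)}. \tag{13}$$

Finally, put $s=64/\ln N$ and suppose that $s<1$. We claim that for $g,\tilde g\in\mathcal B$,

$$|g-\tilde g|\le N^{-1/4}\text{ on }[0,s]\quad\Longrightarrow\quad\tilde g(1)\ge g(1)/2-N^{-1/8}. \tag{14}$$

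Let $b=g(1)+\tilde g(1)$. The claim is immediate if $b<N^{-1/8}$, so assume otherwise. For $\operatorname{Re}z\ge0$,

$$|1-e^{-yz}|\le\min\{2,y|z|\}\le4|1+z|(1-e^{-y}).$$

Hence $(g(z)-\tilde g(z))/(1+z)$ is analytic in the right half-plane and bounded there by $4b$. On $[0,s]$ it is bounded by $N^{-1/4}$.

The two-constants theorem [24] bounds its modulus at $z=1$ by $(N^{-1/4})^\alpha(4b)^{1-\alpha}$, where $\alpha$ is the harmonic measure of $[0,s]$, seen from 1, in the slit half-plane. The map $z\mapsto\sqrt{z^2-s^2}$ takes this domain onto the half-plane and the slit onto $[-is,is]$. So $\alpha=(2/\pi)\arcsin s\ge s/2$. It follows that

$$|g(1)-\tilde g(1)|\le8bN^{-s/16}=8e^{-4}b\le b/3,$$

which implies (14).

### C. A strategy that extrapolates

Let $B=1$ and $N\ge CK^8$, with $C$ sufficiently large in terms of $h$ and $\varepsilon$. Set

$$\delta=\Gamma^{-1/h},\qquad\zeta=N^{-1/4}/6,\qquad n=\lceil4\Gamma\ln(8/\varepsilon)\rceil.$$

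Let $\mathcal W$ consist of all $w\in\{0,1/N,\dots,1\}^K$ with $\sum_iw_i\le2$.

The strategy first runs each sampler for time $s^{1/h}\delta$ and sets these *pilot* milestones aside. It then builds a main roadmap in $n$ steps. Let $u$ be the vector of times spent on the main roadmap so far, initially zero. For $w\in\mathcal W$, define

$$g_w(z)=f(u+z^{1/h}\delta w)-f(u).$$

By (12), $g_w\in\mathcal B$. Each step has three parts.

1. For $w\in\mathcal W$ and $z\in[0,s]$, measure the increase $\hat g_w(z)$ in $Q$ obtained by adding to the main roadmap the first $z^{1/h}\delta w_i$ time units of each pilot tape $i$.
2. For each $w$, choose $\tilde g_w\in\mathcal B$ within $3\zeta$ of $\hat g_w$ on $[0,s]$. Take $\tilde g_w=0$ if there is no such function.
3. Choose $\hat w$ maximizing $\tilde g_w(1)$, and run each $S_i$ for a further time $\delta\hat w_i$.

The total time is at most

$$Ks^{1/h}\delta+2n\delta\le(10+8\ln(8/\varepsilon))\,\Gamma^{1-1/h}.$$

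The vector $u$ always lies in a fixed grid of at most $(nN+1)^K$ points. For each grid point $u$ and each $w\in\mathcal W$, select at most $1/\zeta+2$ points of $[0,s]$, including both endpoints, between which $g_w$ rises by at most $\zeta$. For fixed $u$, $w$, and $z$, the combined main and pilot milestones are distributed as $\Pi_{u+z^{1/h}\delta w}$.

Apply (13) to all these sets, and also to $\Pi_w$ on the reference's tapes for every $w\in\mathcal W$. For large $C$ we have $n\le N$, so there are $e^{O(K\ln N)}$ events. Each has probability at most $2e^{-\sqrt N/(144h)}$. Since $K\le N^{1/8}$, with probability at least $1-\varepsilon/4$ all these qualities are within $\zeta$ of their means. Assume that this happens.

Let $w^*$ maximize $f$ over $\mathcal W$. Rounding the reference's times up to multiples of $1/N$ gives a member of $\mathcal W$. Therefore $Q(G^*)\le f(w^*)+\zeta$.

In every step, monotonicity in $z$ gives $|\hat g_w-g_w|\le3\zeta$ on all of $[0,s]$. So a fit exists in part 2, and $|\tilde g_w-g_w|\le N^{-1/4}$ on $[0,s]$. Applying (14) once to $\hat w$ and once to $w^*$, we obtain

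$$g_{\hat w}(1)\ge g_{w^*}(1)/4-2N^{-1/8}.$$

By concavity,

$$g_{w^*}(1)\ge\frac{g_{w^*}(\Gamma)}\Gamma=\frac{f(u+w^*)-f(u)}\Gamma\ge\frac{f(w^*)-f(u)}\Gamma.$$

Each step thus multiplies the gap $f(w^*)-f(u)$ by $1-1/(4\Gamma)$ and adds at most $2N^{-1/8}$. After $n$ steps, the gap is at most $\varepsilon/8+8KN^{-1/8}$, which is at most $\varepsilon/4$ for large $C$. Then $Q(G)\ge Q(G^*)-\varepsilon/4-2\zeta$, and we may assume $2\zeta\le\varepsilon/4$. Adding the failure probability gives (1). Together with Theorem 2, this proves:

**Theorem 4:** *For every $h\ge2$ and $0<\varepsilon\le1/10$, there is a constant $C$ such that, whenever $K\ge2$ and $N\ge CK^8$,*

$$\frac1{110}\,\Gamma^{1-1/h}\le\rho^*\le\big(10+8\ln(8/\varepsilon)\big)\,\Gamma^{1-1/h},\qquad\Gamma=\max\Big\{1,\frac K{(\ln N)^{1/h}}\Big\}.$$

Unlike Algorithm 1, this strategy evaluates $Q$ exactly and searches exponentially many allocations. It establishes what is possible in sampling time and is not meant for practical use.

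## VIII. CONCLUSION AND FUTURE WORK

For queries with at most $h$ new milestones per path, one hybrid sampler competes with every fixed-weight combination, and with every adaptive strategy that knows the environment. In $N$-granular environments with $N\ge K$, its overhead is $O(K^{1-1/h})$ for a fixed additive error. No strategy improves on this by more than a factor $O((\ln N)^{1/4})$. Milestones may affect the value of later ones in any way that these assumptions allow.

Several questions remain. We have not closed the gap of $O((\ln N)^{1/4})$ in the range $K<N<CK^8$, or optimized the dependence on $\varepsilon$. We do not know whether Theorem 4 can be achieved with efficient computation. Our model also treats the cost of inserting a milestone as a constant for each sampler, although in practice it grows with the roadmap. Finally, the results are theoretical, and Algorithm 1 has yet to be tested on environments such as those in [1].
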